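# On the gap between point-wise and uniform semismoothness\* and the length of semismooth\* path-following

Claude

*Autonomous unpublished manuscript*

**Abstract.** The point-wise semismooth\* path-following method of Roubal and Valdman bounds each step by the radius of semismoothness\* at the current point, so its grid may accumulate before the final time. We ask how often it must be restarted. We attach to a path a countable ordinal $\alpha$, its depth, which vanishes in the uniform case, and show that fewer than $\omega^{\alpha+1}$ steps suffice. The standard classes of semismooth mappings have finite depth. For circuits with $n$ diodes the depth is at most $n$, and $\omega^n$ steps may be needed.

In general there is no bound. Every countable depth occurs for the subdifferential of the maximum of two strongly convex $C^\infty$ functions of two variables. In this class, semismoothness\* is a complete coanalytic property, so no Borel condition on the data characterizes it. For data in a Denjoy–Carleman class, infinite depth occurs exactly when the class is not quasianalytic.

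## 1. Introduction

The semismooth\* Newton method of H. Gfrerer and J. Outrata [5] solves an inclusion by linearizing its graph with limiting normals. T. Roubal and J. Valdman [20] adapted it to the problem

$$0\in F(t,x(t))\quad\text{for each}\quad t\in[0,T],\tag{1}$$

where $F:\mathbb R\times\mathbb R^n\rightrightarrows\mathbb R^n$ has a closed graph. Put $z(t):=(t,x(t),0)$, and let $\beta_\varepsilon(t)$ be the largest $\delta\in[0,1]$ such that

$$|\langle z^*,z-z(t)\rangle|\le\varepsilon\|z^*\|\|z-z(t)\|$$

whenever $z\in\operatorname{gph}F$, $\|z-z(t)\|<\delta$, and $z^*\in N_{\operatorname{gph}F}(z)$. Point-wise semismoothness\* along the path means that each function $\beta_\varepsilon$ is positive. Uniform semismoothness\*, introduced in [20], means that each is bounded away from zero.

In the point-wise case, the grid in [20, Section 6] obeys the rule

$$t_{k+1}-t_k\le c\,\beta_\varepsilon(t_k),\tag{2}$$

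with fixed $\varepsilon$ and $c\le1$. The error analysis in [14] also restricts the step to a neighborhood of the current parameter. Theorem 6.2 of [20] leaves two possibilities: a finite grid ending at $T$, or an infinite increasing sequence. In the second case the method can be restarted at the limit, because it includes a globally convergent auxiliary iteration. The restart times may accumulate in turn, and so on.

*How long can this go on? In other words, how far can point-wise semismoothness\* be from uniform semismoothness\*?*

Semismoothness is known for convex functions [16], tame Lipschitz mappings [1], and closed subanalytic sets [9]. H. Gfrerer and J. Outrata [6] showed that semismooth mappings are strictly differentiable almost everywhere. D. Davis, D. Drusvyatskiy, and L. Jiang [3] studied versions that are uniform along a manifold and related them to Whitney's condition (b). We know of no earlier work on the question above. Our answers are the following.

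1. Each path has a countable ordinal *depth* $\alpha$, and the final time can be reached in fewer than $\omega^{\alpha+1}$ steps.
2. The depth is finite for all mappings built from convex, tame, and piecewise smooth ones by composition, inversion, and Lipschitz limits. For circuits with $n$ scalar elements, the optimal bound is $n$.
3. For every countable $\alpha$, at least $\omega^\alpha$ steps are needed for some problem $p(t)\in\partial\max\{\varphi_1,\varphi_2\}(x(t))$. Here $\varphi_1,\varphi_2\in C^\infty(\mathbb R^2)$ are strongly convex, $p$ and $x$ are linear, and the solution mapping is globally Lipschitz and strongly semismooth.
4. Semismoothness\* of these subdifferentials is not a Borel property of $(\varphi_1,\varphi_2)$.

The ordinal technique comes from descriptive set theory. S. Mazurkiewicz [15] proved that the everywhere differentiable functions form a non-Borel set. A. Kechris and W. Woodin [12] ranked them by their distance from $C^1$, and [22] builds functions of prescribed rank from trees. Our depth is modeled on that rank, and the classes in Section 4 on those of [11]. These results do not imply ours: they concern one variable, where semismoothness turns out to have depth at most one and to be Borel.

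Section 2 fixes the notation, and Section 3 defines the depth. Section 4 develops its calculus, and Section 5 bounds the length of the grids. Section 6 constructs convex problems of arbitrary depth, and Section 7 draws the consequences for criteria of semismoothness\*. Section 8 treats electric circuits.

## 2. Preliminaries

As in [20], a product of Euclidean spaces carries the maximum of the norms of its factors. We write $\mathbb B(u,\delta)$ for the open ball, $N_A$ for the limiting normal cone, and $\partial f$ for the Clarke Jacobian or the convex subdifferential.

**Definition 2.1.** Consider a closed set $A\subset\mathbb R^m$, a point $u\in A$, and $\varepsilon>0$. By $\beta^A_\varepsilon(u)$ we denote the largest $\delta\in[0,1]$ such that

$$|\langle z^*,z-u\rangle|\le\varepsilon\|z^*\|\|z-u\|\quad\text{for each }z\in A\cap\mathbb B(u,\delta)\text{ and }z^*\in N_A(z).$$

For a locally Lipschitz $f:\mathbb R^n\to\mathbb R^m$, we denote by $r^f_\varepsilon(u)$ the largest $\delta\in[0,1]$ such that

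$$\|f(x)-f(u)-M(x-u)\|\le\varepsilon\|x-u\|\quad\text{for each }x\in\mathbb B(u,\delta)\text{ and }M\in\partial f(x).\tag{3}$$

The set $A$ is *semismooth\** at $u$ if $\beta^A_\varepsilon(u)>0$ for each $\varepsilon$. It is *uniformly semismooth\** on $U$ if $\inf_U\beta^A_\varepsilon>0$ for each $\varepsilon$. For set-valued mappings, these terms refer to the graph.

We call $f$ *semismooth* if $r^f_\varepsilon(u)>0$ for all $\varepsilon$ and $u$, as in [7]. We call it *strongly semismooth* if it is directionally differentiable and, at each $u$, the left-hand side of (3) is $O(\|x-u\|^2)$. By taking limits and convex hulls, it suffices to check such estimates for $M=\nabla f(x)$ at points of differentiability.

We need quantitative forms of three known rules.

**Lemma 2.1.**

(i) *For closed sets $A_1,\dots,A_k$ we have $\beta^{A_1\times\dots\times A_k}_{k\varepsilon}(u)\ge\min_i\beta^{A_i}_\varepsilon(u_i)$.*

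(ii) *Let $A$ be closed, let $\Phi$ be a $C^1$ mapping with surjective derivatives, and let $U\subset B:=\Phi^{-1}(A)$ be compact. Then there is $C>0$ such that for each $\varepsilon>0$ there is $c>0$ with $\beta^B_{C\varepsilon}\ge c\,\beta^A_\varepsilon\circ\Phi$ on $U$.*

(iii) *If $f$ has a Lipschitz constant $L\ge1$ on $\mathbb B(u,1)$, then*

$$\beta^{\operatorname{gph}f}_\varepsilon(u,f(u))\ge r^f_\varepsilon(u)\quad\text{and}\quad r^f_{L^2\varepsilon}(u)\ge L^{-1}\beta^{\operatorname{gph}f}_\varepsilon(u,f(u)).$$

*Proof.* The normal cone to a product is the product of the normal cones, which gives (i).

In (ii), each $z^*\in N_B(z)$ equals $\nabla\Phi(z)^Tw^*$ for some $w^*\in N_A(\Phi(z))$, see [18, 6.7]. Take $L\ge1$ such that, on the unit balls centered in $U$, the mapping $\Phi$ is $L$-Lipschitz and $\|w^*\|\le L\|z^*\|$. There is $\delta\in(0,1]$ such that for $u\in U$ and $\|z-u\|<\delta$ we have

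$$|\langle z^*,z-u\rangle|\le|\langle w^*,\Phi(z)-\Phi(u)\rangle|+\varepsilon\|w^*\|\|z-u\|.$$

Hence (ii) holds with $C:=L(L+1)$ and $c:=\delta/L$.

For (iii), the convex hull of $\{x^*:(x^*,-y^*)\in N_{\operatorname{gph}f}(x,f(x))\}$ is $\partial f(x)^Ty^*$ by [18, 9.62]. The first inequality follows at once. For the second, take a unit $y^*$, use $\|(x^*,-y^*)\|\le L$ and $\|(x-u,f(x)-f(u))\|\le L\|x-u\|$, and pass to the convex hull. ∎

The first infinite ordinal is $\omega$. The natural (Hessenberg) sum $\oplus$ of ordinals is strictly increasing in each argument and agrees with addition on integers. The ordinals below $\omega^\xi$ are closed under $+$ and $\oplus$.

A *tree* is a nonempty set $S$ of finite sequences of nonnegative integers that is closed under taking initial segments. We write $sn$ for the sequence $s$ followed by $n$. A tree is *well-founded* if it has no infinite branch. Its nodes then have ranks $\rho(s):=\sup\{\rho(sn)+1:sn\in S\}$, where $\sup\emptyset=0$.

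A subset of a Polish space is *analytic* if it is a projection of a Borel set, and *coanalytic* if its complement is analytic. We use the following facts from [10, Sections 14, 27, and 32].

- Analytic sets are closed under countable unions, countable intersections, and continuous preimages.
- A set that is both analytic and coanalytic is Borel (Souslin's theorem).
- In the space of trees with the product topology, the set WF of well-founded trees is complete coanalytic. In particular, it is not analytic. A coanalytic set is complete if WF is its preimage under a continuous mapping.

## 3. Depth of semismoothness\*

The depth counts the layers into which a set must be split so that uniformity holds locally on each layer.

**Definition 3.1.** Consider a compact metric space $U$ and a function $\beta:U\to[0,1]$. An ordinal-valued function $d$ on $U$ is a *grading* of $\beta$ if each $u\in U$ has a neighborhood $V$ such that

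$$d\le d(u)\ \text{ on }V\qquad\text{and}\qquad\inf\{\beta(v):v\in V,\ d(v)=d(u)\}>0.$$

By compactness, a grading attains its maximum. The least such maximum is the *depth* of $\beta$, denoted by $\operatorname{dep}(\beta,U)$.

**Proposition 3.1.** *Consider a closed set $A$ and a nonempty compact set $U\subset A$. Then $A$ is semismooth\* at each point of $U$ if and only if each $\beta^A_\varepsilon$ has a grading on $U$. In this case all the depths are countable. They all vanish if and only if $A$ is uniformly semismooth\* on $U$.*

*Proof.* A function with a grading is positive. By compactness, it has depth zero exactly when it is bounded away from zero.

Conversely, suppose that $\beta:=\beta^A_\varepsilon$ is positive on $U$. The sets $\{\beta\ge\delta\}$ are closed, since the balls in Definition 2.1 are open. By Baire's theorem, each nonempty closed $K\subset U$ has a nonempty relatively open subset on which $\beta$ is bounded away from zero. Let $K'$ be what remains of $K$ after all such subsets are removed.

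Put $U_0:=U$ and $U_{\alpha+1}:=U_\alpha'$, and take intersections at limit ordinals. These closed sets decrease strictly until they are empty. This happens at a countable stage, because $U$ has a countable base. The function equal to $\alpha$ on $U_\alpha\setminus U_{\alpha+1}$ is a grading. ∎

The next lemma turns inequalities between radii into inequalities between depths.

**Lemma 3.1.** *Let $\Phi_i:U\to U_i$, $i=1,\dots,k$, be continuous mappings of compact metric spaces, and let $\beta_i$ have a grading on $U_i$. If $\beta\ge c\min_i\beta_i\circ\Phi_i$ for some $c>0$, then*

$$\operatorname{dep}(\beta,U)\le\operatorname{dep}(\beta_1,U_1)\oplus\dots\oplus\operatorname{dep}(\beta_k,U_k).$$

*Proof.* Take optimal gradings $d_i$ and put $d:=\bigoplus_i d_i\circ\Phi_i$. Near $u$, no summand exceeds its value at $u$. Hence $d(v)\le d(u)$, with equality only if all the summands agree. At such points $v$, each $\beta_i(\Phi_i(v))$ is bounded away from zero. ∎

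## 4. Mappings of finite depth

For a countable ordinal $\xi\ge1$, let $\mathcal D_\xi$ consist of the semismooth mappings $f$ between Euclidean spaces such that $\operatorname{dep}(r^f_\varepsilon,U)<\omega^\xi$ for each $\varepsilon>0$ and each compact $U$. Thus $\mathcal D_1$ is the class of mappings of finite depth.

It suffices to test countably many $\varepsilon$ and $U$. By Proposition 3.1 and Lemmas 2.1(iii) and 3.1, every semismooth mapping therefore belongs to some $\mathcal D_\xi$.

**Theorem 4.1.** *The class $\mathcal D_1$ contains:*

(i) *the continuous selections of finitely many $C^1$ mappings;*

(ii) *the finite convex functions;*

(iii) *the locally Lipschitz mappings whose restrictions to balls are definable in an o-minimal structure;*

(iv) *the semismooth mappings of one real variable, for which all depths are at most one.*

*Proof.* (i) Let $I(u):=\{i:f_i(u)=f(u)\}$, and let $d(u)$ be its cardinality. For $x$ near $u$ we have $I(x)\subset I(u)$, and $\partial f(x)\subset\operatorname{conv}\{\nabla f_i(x):i\in I(x)\}$ by [21, Proposition 4.3.1]. If $v$ is near $u$ and $d(v)=d(u)$, then $I(x)\subset I(v)$. The left-hand side of (3), with $v$ in place of $u$, is then at most

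$$\max_i\|f_i(x)-f_i(v)-\nabla f_i(x)(x-v)\|.$$

This is at most $\varepsilon\|x-v\|$ for all $x,v$ near $u$, so $d$ is a grading. For $C^2$ pieces, the same estimate gives strong semismoothness.

(ii) Let $L$ be a Lipschitz constant of $f$ near $U$, and let $E$ be a finite $\varepsilon/L$-net of the unit sphere. Put

$$d(u):=\sum_{e\in E}\big\lfloor(f'(u;e)+L)/\varepsilon\big\rfloor.$$

Each function $f'(\cdot\,;e)$ is upper semicontinuous, and so is each summand. Fix $u\in U$. If $x,v$ are near $u$ and $d(v)=d(u)$, then

$$f'(x;e)\le f'(u;e)+\varepsilon\le f'(v;e)+2\varepsilon\quad\text{for each }e\in E.$$

For each $x^*\in\partial f(x)$, convexity now gives

$$0\le\langle x^*,x-v\rangle-f(x)+f(v)\le f'(x;x-v)-f'(v;x-v)\le4\varepsilon\|x-v\|.$$

Thus $d$ is a grading of $r^f_{4\varepsilon}$.

(iii) We use the link with Whitney's conditions noted in [3]. The graph $A$ of $f$ over a large closed ball has a finite Whitney stratification [4, 4.8]. Let $d(u)$ be the codimension of the stratum $Y$ containing $u\in A$. Near $u$ we have $d\le d(u)$, with equality only on $Y$.

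If $d$ is not a grading of $\beta^A_\varepsilon$, then for some $u$ there are $v_k\to u$ in $Y$, points $z_k\to u$ in a single stratum $X$, and unit vectors $z_k^*\in N_A(z_k)$ such that

$$|\langle z_k^*,z_k-v_k\rangle|>\varepsilon\|z_k-v_k\|.$$

Regular normals are orthogonal to the strata. By condition (a), so are limiting normals, and hence $z_k^*\perp T_{z_k}X$. By condition (b), or by smoothness if $X=Y$, the angle between $z_k-v_k$ and $T_{z_k}X$ tends to zero. This is a contradiction. Now apply Lemmas 2.1(iii) and 3.1.

(iv) Fix $u$ and put $q(x):=(f(x)-f(u))/(x-u)$. For $0<|x-u|<r^f_\varepsilon(u)$, the set $\partial f(x)$ lies within $\varepsilon$ of $q(x)$. Since $q$ is continuous, each $v$ in this punctured interval has a neighborhood on which all Jacobians and difference quotients of $f$ lie within $2\varepsilon$ of $q(v)$. So $r^f_{4\varepsilon}$ is bounded away from zero near $v$. The points near which this fails therefore form a closed discrete set, whose characteristic function is a grading. ∎

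Each class is stable under the usual operations.

**Theorem 4.2.** *Each $\mathcal D_\xi$ is closed under forming pairs $(f,g)$, compositions, locally Lipschitz inverses, and limits in the Lipschitz seminorms on balls. In particular, it is closed under sums, products, and maxima.*

*Proof.* For pairs, $r^{(f,g)}_{2\varepsilon}\ge\min\{r^f_\varepsilon,r^g_\varepsilon\}$.

For compositions, $\partial(f\circ g)(x)w\subset\operatorname{conv}\big(\partial f(g(x))\,\partial g(x)w\big)$ for each vector $w$, see [2, Section 2.6]. For $M\in\partial f(g(x))$ and $N\in\partial g(x)$, the remainder $f(g(x))-f(g(u))-MN(x-u)$ equals

$$\big[f(g(x))-f(g(u))-M(g(x)-g(u))\big]+M\big[g(x)-g(u)-N(x-u)\big].$$

With a common Lipschitz constant $L\ge1$ on the relevant compact sets, we get

$$r^{f\circ g}_{2L\varepsilon}\ge L^{-1}\min\{r^g_\varepsilon,\ r^f_\varepsilon\circ g\}.$$

Inversion only exchanges the two factors of the graph, so Lemma 2.1(iii) compares the radii of $f$ and $f^{-1}$. Finally, if $f-g$ is $\varepsilon$-Lipschitz on $\mathbb B(u,1)$, then $r^f_{3\varepsilon}(u)\ge r^g_\varepsilon(u)$. In each case Lemma 3.1 applies. The last assertion follows from Theorem 4.1(i). ∎

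## 5. Length of the point-wise path-following method

We now allow restarts at accumulation points.

**Definition 5.1.** Consider a continuous solution $x(\cdot)$ of (1), $\varepsilon>0$, and $c\in(0,1]$. An *$(\varepsilon,c)$-grid* is a closed well-ordered set $\Gamma\subset[0,T]$, containing $0$ and $T$, such that

$$t^+-t\le c\,\beta_\varepsilon(t)\quad\text{for each }t\in\Gamma\setminus\{T\},$$

where $t^+$ is the successor of $t$ in $\Gamma$. Its *length* is the order type of $\Gamma\setminus\{T\}$.

For example, length $\omega\cdot2$ means two successive infinite runs, and length $\omega^2$ means an infinite sequence of such runs.

**Theorem 5.1.** *Suppose that $F$ is semismooth\* at $z(t)$ for each $t\in[0,T]$. Fix $\varepsilon>0$ and $c\in(0,1]$. Then $\alpha:=\operatorname{dep}(\beta_\varepsilon,[0,T])$ is countable, and there is an $(\varepsilon,c)$-grid of length less than $\omega^{\alpha+1}$.*

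*Proof.* Countability follows from Proposition 3.1 and Lemma 3.1. Fix an optimal grading $d$. We show by induction on $\gamma$ that each interval $[a,b]$ with $\max_{[a,b]}d=\gamma$ has a grid of length less than $\omega^{\gamma+1}$.

The set $K:=\{t\in[a,b]:d(t)=\gamma\}$ is compact, and $\beta_\varepsilon\ge\delta$ on $K$ for some $\delta>0$. Suppose that we have reached $t<b$. If $t\in K$, take one step of size $\min\{c\delta,b-t\}$.

If $t\notin K$, let $t'$ be the first point of $K\cup\{b\}$ after $t$, and choose $t=t_0<t_1<\cdots$ converging to $t'$. The maximum of $d$ on $[t_i,t_{i+1}]$ is less than $\gamma$, so this interval has a grid of length less than $\omega^\gamma$. Joining these grids, we reach $t'$ in at most $\omega^\gamma$ steps.

Finitely many moves of these two kinds lead to $b$. ∎

**Remark 5.1.** Rule (2) uses the radius at the point already reached. If either endpoint of a step may be used, Cousin's lemma gives a finite grid, but this requires knowing the radii ahead on the path. Our lower bounds on the length concern rule (2), not all numerical methods. The depth itself is a property of the graph and the path alone.

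## 6. Convex problems of arbitrary depth

Let $\mathcal X$ be the set of $g\in C^\infty(\mathbb R^2)$ with $\|\nabla^2g\|\le1/4$ everywhere. It is a Polish space in the usual topology of $C^\infty$. For $g\in\mathcal X$ put

$$\varphi_g(x):=\max\{\tfrac12\|x\|^2+g(x),\ \tfrac12\|x\|^2-g(x)\}\quad\text{and}\quad P_g:=(\partial\varphi_g)^{-1}.$$

Both functions in the maximum are strongly convex with modulus $3/4$. Hence $P_g$ is single-valued and $4/3$-Lipschitz on $\mathbb R^2$. Moreover,

$$\partial\varphi_g(x)=x+\operatorname{Sign}(g(x))\nabla g(x),\quad\text{where }\operatorname{Sign}(0):=[-1,1].\tag{4}$$

We study (1) with

$$F(t,x):=\partial\varphi_g(x)-(t,0)\quad\text{and}\quad T:=1.\tag{5}$$

The mappings $F(t,\cdot)$ are strongly regular, globally and with one constant. Their only non-uniformity will lie in semismoothness\*.

To each finite sequence $s$ we assign an interval $J_s=[a_s,b_s]$ of length $l_s$ by

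$$J_\emptyset:=[0,1],\qquad J_{sn}:=[\,b_s-2^{-n}l_s,\ b_s-2^{-n-1}l_s\,].$$

The intervals $[a_{sn},b_{sn})$, $n\ge0$, partition $[a_s,b_s)$, and the points $b_s$ are pairwise distinct. Put $O_s:=(a_s-l_s/2,\ b_s+l_s/2)$. Then

$$O_{sn}=(b_s-\tfrac52l_{sn},\ b_s-\tfrac12l_{sn})\subset O_s\setminus\{b_s\},\tag{6}$$

and the family $(O_{sn})_n$ is locally finite at each point other than $b_s$.

**Lemma 6.1.** *Let $S$ be a well-founded tree and let $t\in\mathbb R$. If $t=b_s$ with $s\in S$, discard the proper extensions of $s$. Then some neighborhood of $t$ meets $O_\sigma$ for only finitely many of the remaining $\sigma\in S$. In particular, $t$ belongs to only finitely many $O_\sigma$ with $\sigma\in S$.*

*Proof.* We prove the first claim for the extensions of a node $s'\in S$, by induction on $\rho(s')$. If $t=b_{s'}$, only $s'$ remains. Otherwise, a neighborhood of $t$ meets only finitely many $O_{s'n}$. By (6), it suffices to apply the induction hypothesis to those nodes $s'n$. The last claim holds because, by (6), no discarded interval contains $t$. ∎

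Enumerate all finite sequences. Choose numbers $0<h_s\le l_s^2/4$, each at most a quarter of its predecessor in the enumeration. The sets

$$R_s:=[a_s-l_s/4,\ b_s+l_s/4]\times\{\tau:h_s/2\le|\tau|\le3h_s/2\}$$

are pairwise disjoint, and they accumulate only on the axis $x_2=0$. Choose nonnegative $C^\infty$ functions $\chi_s$ and $\psi_s$ such that

- $\chi_s$ is positive on $J_s$ and supported in $[a_s-l_s/4,\ b_s+l_s/4]$;
- $\psi_s$ is positive at $h_s$ and supported in $(h_s/2,\ 3h_s/2)$.

Define

$$g_s(x):=\theta_s\,\chi_s(x_1)\,(|x_2|-h_s)\,\psi_s(|x_2|).$$

If $s$ is the $k$-th sequence, we take $\theta_s>0$ so small that all derivatives of $g_s$ of orders $0,\dots,k+2$ have norm at most $h_s$. For a tree $S$, put $g_S:=\sum_{s\in S}g_s$. The series converges in $C^\infty$ uniformly in $S$, and its terms have disjoint supports. Thus $S\mapsto g_S$ is a continuous mapping into $\mathcal X$.

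**Lemma 6.2.** *Consider a tree $S$ and put $P:=P_{g_S}$. Then:*

(i) *$P$ is the identity outside $\bigcup_{s\in S}R_s$, so the solution of (5) is $x(t)=(t,0)$;*

(ii) *if $s\in S$ and $t\in J_s$, then $P(y)=(y_1,\pm h_s)$ for all $y$ near $(t,\pm h_s)$;*

(iii) *if $S$ is well-founded, then $P$ is strongly semismooth;*

(iv) *if $S$ is not well-founded, then $P$ is not semismooth.*

*Proof.* Write $g:=g_S$ and let $x=P(y)$. If $x$ lies in no $R_s$ with $s\in S$, then $\nabla g(x)=0$, and (4) gives $y=x$. If $x\in R_s$ with $s\in S$, then

$$\|y-x\|\le\|\nabla g_s(x)\|\le\tfrac14\operatorname{dist}(x,\operatorname{bd}R_s).$$

So $y$ lies in the same rectangle of $R_s$ as $x$. This proves (i) and shows that $P$ preserves each rectangle.

At $x=(x_1,\pm h_s)$ with $x_1$ near $t\in J_s$, the function $g$ vanishes and $\nabla g$ is a nonzero multiple of $e_2$. Thus $\partial\varphi_g(x)$ is a vertical segment centered at $x$, whose length is locally bounded away from zero. This proves (ii).

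Next, near $R_s$ with $s\in S$, the mapping $P$ is a selection of the smooth mappings

$$P_\pm:=(I\pm\nabla g_s)^{-1}\quad\text{and}\quad Q(y):=(y_1,\ h_s\operatorname{sign}y_2).$$

Indeed, if $g(x)\ne0$ or $\nabla g(x)=0$, then (4) gives $x=P_+(y)$ or $x=P_-(y)$. Otherwise $g$ changes sign at $x$. Then $|x_2|=h_s$ and $\nabla g(x)$ is vertical, so $x=Q(y)$. By the proof of Theorem 4.1(i), $P$ is strongly semismooth off the axis.

Now let $S$ be well-founded and fix $u=(t,0)$. By Lemma 6.1, there is $\delta\in(0,1)$ such that $\mathbb B(u,\delta)$ misses each $R_s$ with $s\in S$ and $t\in O_s$. Consider $y\in\mathbb B(u,\delta)\cap R_s$ with $s\in S$. Then $t\notin O_s$, so

$$\|y-u\|\ge l_s/4\quad\text{and}\quad\|P(y)-y\|\le h_s\le4\|y-u\|^2.$$

Together with (i), this shows that $P$ is differentiable at $u$. Moreover, $\|\nabla P_\pm(y)-I\|\le2h_s$ and $\|(\nabla Q(y)-I)(y-u)\|=|y_2|\le2h_s$. For each $M\in\partial P(y)$, it follows that

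$$\|P(y)-P(u)-M(y-u)\|\le3h_s\le12\|y-u\|^2.$$

At the other points of differentiability the remainder is zero. Off the axis, $P$ is the identity near such a point. On the axis, $\nabla P(y)e_1=e_1$ and $y-u$ is a multiple of $e_1$. This proves (iii).

Finally, the intervals $J_s$ along an infinite branch have a common point $t$. By (ii), the remainder at $y=(t,h_s)$ relative to $u=(t,0)$ has norm $h_s=\|y-u\|$. Since $h_s\to0$ along the branch, (iv) follows. ∎

We can now show that Theorem 5.1 is sharp at every level.

**Theorem 6.1.** *For each countable ordinal $\alpha$ there is $g\in\mathcal X$ with the following properties. The mapping $P_g$ is strongly semismooth, the mapping $F$ in (5) is semismooth\* at each point of its graph, and the solution is $x(t)=(t,0)$. For each $\varepsilon\in(0,1)$ and $c\in(0,1]$ we have*

$$\operatorname{dep}(\beta_\varepsilon,[0,1])=\alpha,$$

*and every $(\varepsilon,c)$-grid has length at least $\omega^\alpha$.*

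*Proof.* Put $S_0:=\{\emptyset\}$. For $\alpha>0$, choose a nondecreasing sequence $(\alpha_n)$ with $\sup_n(\alpha_n+1)=\alpha$, and form $S_\alpha$ by attaching $S_{\alpha_n}$ at the $n$-th child of a root. The tree $S:=S_\alpha$ is well-founded, and $\rho(\emptyset)=\alpha$. If $\rho(s)>0$, then all nodes $sn$ belong to $S$, and

$$\sum_{m\ge n}\omega^{\rho(sm)}=\omega^{\rho(s)}\quad\text{for each }n.\tag{7}$$

Take $g:=g_S$. The graph of $F$ is the preimage of $\operatorname{gph}P_g$ under the linear surjection $(t,x,y)\mapsto(y+(t,0),x)$. Lemmas 6.2 and 2.1 give the first three assertions.

Fix $s\in S$ and $t\in J_s$, and put $z:=(t,(t,h_s),(0,h_s))$. By Lemma 6.2(ii), $z\in\operatorname{gph}F$, and near $z$ the graph lies in the hyperplane $x_2=h_s$. Hence $z^*:=(0,e_2,0)$ is a normal at $z$, and

$$\langle z^*,z-z(t)\rangle=h_s=\|z^*\|\|z-z(t)\|.$$

Since $\varepsilon<1$, we obtain

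$$\beta_\varepsilon(t)\le h_s\le l_s/2\quad\text{for each }s\in S\text{ and }t\in J_s.\tag{8}$$

Let $\Gamma$ be an $(\varepsilon,c)$-grid. We claim that if $s\in S$ and $\Gamma\cap[a_s,b_s)$ is nonempty, then this set has order type at least $\omega^{\rho(s)}$. This is clear for $\rho(s)=0$, and we proceed by induction on the rank.

Suppose that $\Gamma$ meets $[a_{sn},b_{sn})$, and let $\tau$ be its first point with $\tau\ge b_{sn}$. If $\tau$ is a limit of smaller grid points, then $\tau=b_{sn}$. Otherwise $\tau=t^+$ with $t\in[a_{sn},b_{sn})$, and (8) gives

$$\tau<b_{sn}+l_{sn}/2=b_{s(n+1)}.$$

In both cases $\Gamma$ meets $[a_{s(n+1)},b_{s(n+1)})$. It therefore meets $[a_{sm},b_{sm})$ for every $m\ge n$. The claim follows from the induction hypothesis and (7). Applied to the root, it shows that $\Gamma$ has length at least $\omega^\alpha$. By Theorem 5.1, the depth is at least $\alpha$.

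For the reverse inequality, put $d(b_s):=\rho(s)$ for $s\in S$, and $d:=0$ elsewhere. If $d(t)>0$, then Lemma 6.1 shows that $d<d(t)$ on a punctured neighborhood of $t$, and we know that $\beta_\varepsilon(t)>0$. If $d(t)=0$, the same lemma shows that $d=0$ near $t$ and that $P_g$ is the identity near $(t,0)$. Then $\beta_\varepsilon$ is bounded away from zero near $t$. Thus $d$ is a grading with maximum $\alpha$. ∎

**Remark 6.1.** The bound (8) reflects a failure of the Newton step itself. At the point $z$ above, the graph is affine, with linearization $A=I$, $B=\operatorname{diag}(1,0)$. The update $\hat x-A^{-1}B\hat y$ returns $\hat x=(t,h_s)$ and makes no progress toward $x(t)$.

In particular, the usual calculus does not generate all semismooth mappings, even if countably many building blocks are added.

**Corollary 6.1.** *Let $\mathcal C$ be a countable family of semismooth mappings. Consider the smallest class that contains $\mathcal C$ and the mappings in Theorem 4.1 and is closed under the operations in Theorem 4.2. This class omits a strongly semismooth mapping $P_g$ with $g\in\mathcal X$.*

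*Proof.* The class is contained in some $\mathcal D_\xi$. Apply Theorem 6.1 with $\alpha:=\omega^\xi$. If $P_g$ belonged to $\mathcal D_\xi$, Lemmas 2.1 and 3.1 would give $\operatorname{dep}(\beta_\varepsilon,[0,1])<\alpha$. ∎

## 7. Criteria for semismoothness\*

Let $\mathcal L_n$ be the Polish space of $2$-Lipschitz mappings $\mathbb R^n\to\mathbb R^n$, with locally uniform convergence.

**Lemma 7.1.** *For each $\varepsilon>0$ and $\delta\in(0,1]$, the set $\{(f,u):r^f_\varepsilon(u)\ge\delta\}$ is closed in $\mathcal L_n\times\mathbb R^n$.*

*Proof.* For a unit vector $v$, put $q_v(\tau):=(f(u+\tau v)-f(u))/\tau$. We show that $r^f_\varepsilon(u)\ge\delta$ is equivalent to the closed condition

$$\|q_v(\tau')-q_v(\tau)\|\le\varepsilon\ln(\tau'/\tau)\quad\text{for each unit }v\text{ and }0<\tau<\tau'<\delta.\tag{9}$$

Write $x=u+\tau v$. For almost every $\tau$, the chain rule gives $M\in\partial f(x)$ such that

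$$\tau^2\dot q_v(\tau)=M(x-u)-f(x)+f(u).$$

So (3) implies (9). Conversely, wherever $f$ is differentiable, this identity holds with $M=\nabla f(x)$. Hence (9) implies (3). ∎

It follows that the mappings in $\mathcal L_n$ that are uniformly semismooth\* over a given compact set form an $F_{\sigma\delta}$ set. The point-wise property behaves differently. The cycles in part (iii) below are of the kind found by B. Kummer [13] for Lipschitz equations.

**Theorem 7.1.**

(i) *The set of $g\in\mathcal X$ for which $\partial\varphi_g$ is semismooth\* at each point of its graph is complete coanalytic, and hence not Borel.*

(ii) *The set of semismooth mappings in $\mathcal L_n$ is Borel for $n=1$ and complete coanalytic for $n\ge2$.*

(iii) *Let $\mathcal B\subset\mathcal X$ be an analytic set containing each $g$ for which $P_g$ is strongly semismooth. Then there are $g\in\mathcal B$ and $b\in\mathbb R^2$ such that Newton's method for the strongly monotone equation $y+P_g(y)=b$ has two-cycles arbitrarily close to the solution.*

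*Proof.* By Lemma 7.1, the pairs $(f,u)$ such that $r^f_\varepsilon(u)=0$ for some $\varepsilon$ form a Borel set. Thus the semismooth mappings form a coanalytic subset of $\mathcal L_n$.

The point $P_g(y)$ minimizes the strongly convex function $\varphi_g-\langle y,\cdot\rangle$, so it depends continuously on $g$. Because of the common Lipschitz constant, $g\mapsto P_g$ is continuous from $\mathcal X$ to $\mathcal L_2$. By Lemma 2.1(iii), the set in (i) is therefore coanalytic. By Lemma 6.2, its preimage under $S\mapsto g_S$ is WF. This proves (i). Taking the product of $P_{g_S}$ with an identity mapping proves (ii) for $n\ge2$.

Let $n=1$. By the proof of Theorem 4.1(iv), $f$ is semismooth if and only if for each positive integer $k$ there is a nonempty finite set $Z$ such that:

- $r^f_{1/k}>0$ on $Z$;
- for each $j$ there is $i$ such that $r^f_{1/k}(u)\ge1/i$ whenever $|u|\le k$ and $\operatorname{dist}(u,Z)>1/j$.

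Regard $Z$ as a tuple of fixed length. By Lemma 7.1, these requirements are Borel in $(f,Z)$; the second is closed for fixed $i$ and $j$. So the semismooth mappings form an analytic set, and Souslin's theorem completes (ii).

In (iii), the set $\{S:g_S\in\mathcal B\}$ is analytic and contains WF. It must therefore contain a tree $S$ with an infinite branch. Let $t$ belong to all $J_s$ along this branch, and put $H:=I+P_{g_S}$ and $b:=(2t,0)$. The solution of $H(y)=b$ is $(t,0)$. By Lemma 6.2(ii), $H$ is affine near $(t,\pm h_s)$, with

$$H(t,\pm h_s)-b=(0,\pm2h_s)\quad\text{and}\quad\nabla H=\operatorname{diag}(2,1).$$

Newton's method thus exchanges $(t,h_s)$ and $(t,-h_s)$, and $h_s\to0$ along the branch. ∎

Thus any Borel condition on $g$ that guarantees local convergence of Newton's method for these equations excludes some strongly semismooth problems. Real analytic data cannot behave in this way, and the dividing line can be located exactly.

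Let $(M_k)$ be a sequence with $M_0=1$ such that $(M_k/k!)$ is nondecreasing and logarithmically convex. The Denjoy–Carleman class $C\{M\}$ consists of the smooth functions that satisfy $|\partial^\nu g|\le C^{|\nu|+1}M_{|\nu|}$ for all multi-indices $\nu$ on each compact set, with $C$ depending on $g$ and the set.

**Theorem 7.2.** *If $\sum_kM_k/M_{k+1}=\infty$, then $P_g\in\mathcal D_1$ for each $g\in\mathcal X\cap C\{M\}$. If the series converges, then all the functions $g_S$ can be chosen in $C\{M\}$, and so every countable depth occurs there.*

*Proof.* If the series diverges, the restrictions of functions from $C\{M\}$ to compact boxes are definable in an o-minimal structure [19]. By (4), the restrictions of $P_g$ to balls are definable. Apply Theorem 4.1(iii).

Suppose that the series converges. By [8, Theorem 1.3.5], for each nonincreasing positive summable sequence $(c_j)$ there is a smooth function $w\ge0$ with integral one, supported in $[0,\sum_jc_j]$, such that $|w^{(k)}|\le2^k/(c_0\cdots c_k)$. Take

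$$c_0:=\delta\quad\text{and}\quad c_j:=\min\{\delta,\ 2M_{j-1}/M_j\}.$$

Then $|w^{(k)}|\le C_\delta M_k$, and the support shrinks to a point as $\delta\to0$.

Choose $\chi_s$ and $\psi_s$ as finite sums of translates of such functions. Since $kM_{k-1}\le M_k$ and $M_iM_j\le M_{i+j}$, a sufficiently small $\theta_s$ gives $|\partial^\nu g_s|\le M_{|\nu|}$ for all $\nu$. The supports are disjoint, so each $g_S$ satisfies the same bounds. ∎

**Remark 7.1.** Under a constant rank qualification, solution mappings of such smooth problems are piecewise smooth, see [17]. Our examples violate this qualification: the gradients of the two active functions coincide on the axis but differ at points arbitrarily close to it.

## 8. Electric circuits

The circuit models in [20, Section 7] have a smooth part and one scalar characteristic for each diode. For such problems, the number of elements bounds the depth.

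**Theorem 8.1.** *Consider*

$$F(t,x):=f(t,x)+F_1(x_1)\times\dots\times F_n(x_n),$$

*where $f$ is continuously differentiable and each $F_i:\mathbb R\rightrightarrows\mathbb R$ is maximal monotone and semismooth\* at each point of its graph.*

(i) *For each continuous solution of (1), each $\varepsilon>0$, and each $c\in(0,1]$, the depth is at most $n$, and there is an $(\varepsilon,c)$-grid of length less than $\omega^{n+1}$.*

(ii) *For $n$ ideal diodes, $F(t,x)=x-p(t)+N_{\mathbb R^n_+}(x)$, there is $p\in C^\infty([0,1],\mathbb R^n)$ such that every $(\varepsilon,c)$-grid with $\varepsilon<1$ has length at least $\omega^n$.*

*Proof.* (i) After a rotation, $\operatorname{gph}F_i$ is the graph of a $1$-Lipschitz function on $\mathbb R$. By Theorem 4.1(iv) and Lemmas 2.1 and 3.1, its depths on compact subsets are at most one. The graph of $F$ is the preimage of $\prod_i\operatorname{gph}F_i$ under the submersion

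$$(t,x,y)\mapsto\big(x_i,\ y_i-f_i(t,x)\big)_{i=1}^n.$$

The same lemmas bound the depth along the path by $n$, and Theorem 5.1 applies.

(ii) For an input $p\ge0$, the solution is $x(t)=p(t)$. Suppose that $p_i(t)>0$, and consider the graph point

$$z:=\big(t,\ x(t)-p_i(t)e_i,\ -p_i(t)e_i\big).$$

Here the $i$-th diode is at the corner of its characteristic, so $z^*:=(0,e_i,0)$ is a limiting normal. Since $|\langle z^*,z-z(t)\rangle|=p_i(t)=\|z-z(t)\|$, we get

$$\beta_\varepsilon(t)\le p_i(t)\quad\text{whenever }p_i(t)>0.\tag{10}$$

For $n=1$, put $Z:=\{1\}$. For $n\ge2$, take a closed well-ordered set $Z\subset(0,1]$ of order type $\omega^{n-1}+1$ with maximum $1$. Put $Z_1:=Z$, and let $Z_{i+1}$ be the set of accumulation points of $Z_i$. Then $Z_n=\{1\}$.

Choose smooth functions $p_i\ge0$ with zero sets $Z_i$ and $|\dot p_i|\le1/2$. For $i\ge2$, require also that at each $t\in Z_{i-1}\setminus Z_i$ the value $p_i(t)$ is less than the distance from $t$ to its successor in $Z$. A sum of sufficiently small bumps with compact supports off $Z_i$ has these properties, because each support contains only finitely many points of $Z_{i-1}$.

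By (10), no step from a point $t<1$ reaches the next point of $Z$. For $t\notin Z$ this follows from $p_1(t)\le\operatorname{dist}(t,Z)/2$, and for $t\in Z$ from the additional requirement. Hence each point of $Z$ is a limit of smaller grid points, and each component of $(0,1)\setminus Z$ contains infinitely many grid points. These components have order type $\omega^{n-1}$, so the length is at least $\omega\cdot\omega^{n-1}=\omega^n$. ∎

**Example 8.1.** Take one ideal diode and the input $p(t)=(1-2t)/4$. The computation leading to (10) gives $\beta_\varepsilon(t)\le\frac12(\frac12-t)$ for $t<\frac12$ and $\varepsilon<1$. A run obeying (2) therefore never reaches the switching time in finitely many steps. So the infinite alternative in [20, Theorem 6.2] already occurs for a single diode with an affine input.

## 9. Conclusion

Uniform semismoothness\* is the lowest level of a hierarchy indexed by the countable ordinals. A path of depth $\alpha$ can be traversed under rule (2) in fewer than $\omega^{\alpha+1}$ steps, and $\omega^\alpha$ steps may be necessary. The familiar semismooth mappings have finite depth. Yet all depths occur for the subdifferential of the maximum of two smooth strongly convex functions in the plane, despite global strong regularity. In that class, semismoothness\* has no Borel characterization.

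We leave open whether infinite depth occurs for finite-dimensional parametrizations of obstacle or sweeping problems with analytic data.

## References

[1] J. Bolte, A. Daniilidis, A. Lewis, Tame functions are semismooth, *Math. Program.* 117 (2009), 5–19.

[2] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, 1983.

[3] D. Davis, D. Drusvyatskiy, L. Jiang, Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization, arXiv:2108.11832.

[4] L. van den Dries, C. Miller, Geometric categories and o-minimal structures, *Duke Math. J.* 84 (1996), 497–540.

[5] H. Gfrerer, J. V. Outrata, On a semismooth\* Newton method for solving generalized equations, *SIAM J. Optim.* 31 (2021), 489–517.

[6] H. Gfrerer, J. V. Outrata, On the role of semismoothness in nonsmooth numerical analysis: Theory, arXiv:2405.14637.

[7] M. S. Gowda, Inverse and implicit function theorems for H-differentiable and semismooth functions, *Optim. Methods Softw.* 19 (2004), 443–461.

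[8] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, Springer, 1983.

[9] A. Jourani, Radiality and semismoothness, *Control Cybernet.* 36 (2007), 669–680.

[10] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, 1995.

[11] A. S. Kechris, A. Louveau, A classification of Baire class 1 functions, *Trans. Amer. Math. Soc.* 318 (1990), 209–236.

[12] A. S. Kechris, W. H. Woodin, Ranks of differentiable functions, *Mathematika* 33 (1986), 252–278.

[13] B. Kummer, Newton's method for non-differentiable functions, in *Advances in Mathematical Optimization*, Akademie-Verlag, 1988, 114–125.

[14] D. Liao-McPherson, M. Nicotra, I. Kolmanovsky, A semismooth predictor corrector method for real-time constrained parametric optimization with applications in model predictive control, arXiv:1812.01634.

[15] S. Mazurkiewicz, Über die Menge der differenzierbaren Funktionen, *Fund. Math.* 27 (1936), 244–249.

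[16] R. Mifflin, Semismooth and semiconvex functions in constrained optimization, *SIAM J. Control Optim.* 15 (1977), 959–972.

[17] D. Ralph, S. Dempe, Directional derivatives of the solution of a parametric nonlinear program, *Math. Program.* 70 (1995), 159–172.

[18] R. T. Rockafellar, R. J.-B. Wets, *Variational Analysis*, Springer, 1998.

[19] J.-P. Rolin, P. Speissegger, A. J. Wilkie, Quasianalytic Denjoy–Carleman classes and o-minimality, *J. Amer. Math. Soc.* 16 (2003), 751–777.

[20] T. Roubal, J. Valdman, On semismooth\* path-following method and uniformity of strong metric subregularity at/around the reference point, arXiv:2410.23871.

[21] S. Scholtes, *Introduction to Piecewise Differentiable Equations*, Springer, 2012.

[22] L. B. Westrick, A lightface analysis of the differentiability rank, arXiv:1302.2975.
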